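# ADAPTIVE SINGULAR SYSTEMS WITH EXTERNAL DELAYS: ATTAINABLE DISTURBANCE GAINS AND DECAY RATES

Claude

*Autonomous unpublished manuscript*

**Abstract**: We study adaptive output-feedback stabilization of solvable linear time-invariant singular systems with finitely many point delays in the input. The order, index, delays, parameters and disturbance bound are unknown. The data must be as smooth as the index requires, and the disturbance may include small unmodeled dynamics whose memory fades at a known rate $\mu$. Let $\rho$ be nondecreasing with $\rho(0)=0$. We prove that one deterministic controller can give an input-to-state estimate with gain proportional to $\rho$ on all stabilizable and detectable plants if and only if, for every $G$, the set $\{r:\rho(r)\ge Gr\}$ has bounded gaps on a logarithmic scale. In that case the initial data enter linearly, and their effect decays at every rate smaller than $\mu$ and than the decay rates of the plant's fixed modes. The constants and the admissible size of the unmodeled dynamics depend on the plant and on the rate.

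## I. INTRODUCTION

Singular systems couple differential and algebraic equations, and their state may contain derivatives of the input [2]. De la Sen [1, Theorem 5] gave a robust stability theorem for a pole-placement adaptive controller with a dead zone, acting on single-input single-output impulse-free singular systems with one external (input) delay. That theorem takes as known the order, the delay, a bounded set of controllable and observable parameterizations, and a bounding function for the disturbance. It also requires slowly varying estimates, a small delayed term in the closed loop and small unmodeled dynamics. Its conclusion is boundedness.

Stronger conclusions are known for other classes of plants. With a compact parameter set or a finite family of candidate controllers, one can obtain a linear disturbance gain [7–9], together with exponential stability and convolution bounds [9]. Without such knowledge, a search through a dense family of controllers gives convergence [3], also for infinite-dimensional plants [6]. The exponential stability result of Fu and Barmish [4] was freed from compactness by Miller and Davison [5]. These search results do not estimate the state in terms of a persistent disturbance. Buchstaller and French [10] obtained gain-function bounds for discrete-time multiple-model schemes, and Vinnicombe [11] exhibited obstructions to a finite gain. Karafyllis, Krstic and Aslanidis [12–14] need no bounds on parameters or disturbances, but they treat scalar or structured plants, and their estimates contain a residual term.

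This paper determines when one controller, knowing only the numbers of inputs and outputs and the rate $\mu$, can achieve
$$|x(t)|+|u(t)|\le Ke^{-\lambda t}X_0+K\rho(d)$$
on all stabilizable and detectable plants of any index. Here $X_0$ measures the initial data, $d$ bounds the external disturbance, and $K$ depends on the plant and on $\lambda$. Of the restrictions of [1] listed above, only the smallness of the unmodeled dynamics is kept. The attainable functions $\rho$ are characterized exactly. They include $r\log(e+|\log r|)$, and even functions that equal $r$ along sequences tending to zero and to infinity, but they do not include $r$ itself. The same controller attains every rate $\lambda$ below the limit set by $\mu$ and by the fixed modes. To our knowledge, neither the estimate on this class nor the characterization was available, even for nonsingular delay-free plants.

We proceed in four steps. Firstly, smooth input pulses turn the plant into a discrete-time system with a measured state. Secondly, a countable family of feedbacks is shown to contain a stabilizing one for each plant. Thirdly, a search is designed whose length depends on the signal level, and a second switching rule raises its decay rate. Finally, the conditions are shown to be necessary. We borrow the dense search from [3], switching on a violated envelope from [4,5], generalized holds and lifting from [16,17], and the predictor from [18]. Marginally stable loops are a known obstacle to combining robustness with regulation [15]; here they are removed by resonance. The necessity proof disguises one plant as another by means of a disturbance, in the spirit of [11].

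**I.1. Notation**: $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is a Hilbert space or operator norm. The bracket $[\,\cdot\,]$ is 1 if the enclosed condition holds and 0 otherwise. Times used as subscripts are integers. Operators are complexified when spectra are discussed.

$K$ denotes positive constants that may change from line to line. They may depend on the plant, the design choices and the rate under discussion. They do not depend on the initial data, the disturbances, the time or the counters of the algorithm.

## II. THE SINGULAR CONTROLLED PLANT

Consider
$$E\dot x(t)=Ax(t)+\sum_{j=0}^{J}B_ju(t-h_j)+v_0(t),\qquad y(t)=Cx(t)+v_1(t),\tag{1}$$
where $x\in\mathbf R^{n_x}$, $u\in\mathbf R^{n_u}$, $y\in\mathbf R^{n_y}$, $0=h_0<\dots<h_J=h$, and $u=\Psi$ on $[-h,0)$. The square matrix $E$ may be singular.

**Assumption 1**. The pair $(E,A)$ is solvable, that is, $\det(sE-A)\not\equiv0$. □

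**Lemma 1** (Weierstrass form [2]). There are nonsingular $P,Q$ with $QEP=\mathrm{Diag}(I,N)$ and $QAP=\mathrm{Diag}(W,I)$, where $N$ is nilpotent. Let $\ell\ge1$ be the least integer with $N^\ell=0$. Partition $P^{-1}x$, $QB_j$, $Qv_0$ and $CP$ into $(z_1,z_2)$, $(\alpha_j,\beta_j)$, $(\eta_1,\eta_2)$ and $(\gamma_1,\gamma_2)$. Then (1) is equivalent to
$$\dot z_1=Wz_1+\sum_j\alpha_ju(\cdot-h_j)+\eta_1,\qquad z_2=-\sum_{i<\ell}N^i\Big(\sum_j\beta_ju^{(i)}(\cdot-h_j)+\eta_2^{(i)}\Big),\tag{2}$$
with $y=\gamma_1z_1+\gamma_2z_2+v_1$. □

Throughout, $x(0)$ is consistent with (2), and $\Psi,v_0,v_1$ are measurable and locally bounded. If $\ell\ge2$, we also require $\Psi$ and $v_0$ to be of class $C^{\ell-1}$, with $\Psi^{(i)}(0)=0$ for $i<\ell$, so that no impulse occurs when the controller starts. Impulse-free plants have $\ell=1$. Put
$$X_0=|Ex(0)|+\max_{i<\ell}\sup|\Psi^{(i)}|,\qquad w(t)=|v_1(t)|+\sum_{i<\ell}|v_0^{(i)}(t)|.$$

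A complex number $s$ is a *fixed mode* if
$$\operatorname{rank}\Big[sE-A,\ \sum_jB_je^{-h_js}\Big]<n_x\quad\text{or}\quad\operatorname{rank}\begin{bmatrix}sE-A\\ C\end{bmatrix}<n_x .$$
Since $sN-I$ is invertible, this means that $[sI-W,\sum_j\alpha_je^{-h_js}]$ loses row rank or that $s$ is an unobservable eigenvalue of $(W,\gamma_1)$.

**Assumption 2** (stabilizability and detectability). Every fixed mode has negative real part. □

Fix a design constant $\mu>0$, and put
$$\theta=e^{-\mu},\qquad\lambda^*=\min\big(\{\mu\}\cup\{-\operatorname{Re}s: s\text{ is a fixed mode}\}\big)>0 .$$

**Assumption 3**. For some unknown $d,\varepsilon\ge0$, we have $w(t)\le d+\varepsilon M(t)$ for all $t\ge0$, where
$$M(t)=\Big(\int_0^te^{-2\mu(t-\tau)}|y(\tau)|^2d\tau\Big)^{1/2}+\max_{i\le\ell}\sup_{0\le\tau\le t}e^{-\mu(t-\tau)}|u^{(i)}(\tau)|.\qquad\square$$

**Remark 1**. Assumption 3 is the counterpart of Assumption 6 in [1], with $\mu$ in the role of $\rho_0$. It is imposed on the disturbance itself, not on a filtered version, because the disturbance enters $x$ directly through (2). The unmodeled part may be nonlinear and time-varying. Stable linear parasitic dynamics of finite order need not be small, provided that the enlarged plant satisfies Assumptions 1–2. □

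The input will be built from pulses. Fix functions $\phi_i\in C_c^\infty((0,1),\mathbf R^{n_u})$, $i\ge1$, whose span is dense in $L^2$ and which are scaled so that $\|\phi_i\|_{C^i}\le2^{-i}$. Let $\mathcal U$ be the space of square-summable real sequences, with canonical basis $(b_i)$, and define $\Phi:\mathcal U\to L^2$ by $\Phi b_i=\phi_i$. For every $r$, the map $\Phi$ is compact into $C^r[0,1]$, since $\sum_i\|\phi_i\|_{C^r}^2<\infty$. At each integer $t\ge0$ the controller chooses $a_t\in\mathcal U$ and applies
$$u(t+\sigma)=(\Phi a_t)(\sigma),\qquad0\le\sigma<1.\tag{3}$$
All derivatives of a pulse vanish at its ends, so $u$ is smooth on $[0,\infty)$ whatever the switching.

Let $y_t=y(t+\cdot)\in\mathcal Y:=L^2((0,1),\mathbf R^{n_y})$, and set $y_t=0$, $a_t=0$ for $t<0$. The *history* and the *level* are
$$\chi_t=\big(\theta^{i-1}(y_{t-i},a_{t-i})\big)_{i\ge1}\in\mathcal X,\qquad m_t=\|\chi_t\|,$$
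where $\mathcal X$ is the Hilbert space of square-summable sequences in $\mathcal Y\times\mathcal U$. Both are known at time $t$, and $m_{t+1}^2=\theta^2m_t^2+\|y_t\|^2+\|a_t\|^2$. The next result is proved in Appendix A.

**Theorem 1**. Let Assumptions 1–3 hold. There are bounded operators $\mathcal A,\mathcal B$ and an integer $t_0$ such that, for all sufficiently small $\varepsilon$ and all inputs (3), the following hold.

**(i)** $\mathcal A$ is a compact perturbation of an operator of norm $\theta$, and
$$\chi_{t+1}=\mathcal A\chi_t+\mathcal Ba_t+e_t,\qquad\|e_t\|\le K\big(d+\varepsilon(m_t+\|a_t\|)+[t<t_0]X_0\big).\tag{4}$$

**(ii)** For each $\lambda\in(0,\lambda^*)$ and all real $t\ge0$,
$$|x(t)|+|u(t)|\le K\Big(e^{-\lambda t}X_0+d+\sum_{0\le s\le t+1}e^{-\lambda(t-s)}m_s\Big).\qquad\square\tag{5}$$

## III. CONTROL LAW AND STABILIZING CONTROLLER

Fix an orthonormal basis of $\mathcal X$. Consider the operators $\mathcal X\to\mathcal U$ whose matrices have finitely many nonzero entries, all of them rational. List them as $F_1,F_2,\dots$, so that each occurs infinitely often and $\|F_k\|\le k$. This is possible by inserting copies of the zero operator. The list does not depend on the plant. Put $\mathcal A_k=\mathcal A+\mathcal BF_k$.

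If the plant is known, a fixed law $a_t=F_k\chi_t$ suffices, as is proved in Appendix A.

**Theorem 2**. Under Assumptions 1–2, for each $\lambda\in(0,\lambda^*)$ there is $k$ such that the spectral radius of $\mathcal A_k$ is less than $e^{-\lambda}$. □

## IV. ADAPTIVE CONTROL

Let $\rho:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\rho(0)=0$. The relevant condition is:

**(G)** For every $G>0$ there is $L\ge1$ such that every interval $[r,Lr]$, $r>0$, contains a point $r'$ with $\rho(r')\ge Gr'$.

Taking $G=1$ and the interval $[d/L,d]$ shows that (G) implies $d\le K\rho(d)$. We use this without further mention.

### A. Adaptation Algorithm

Fix a probing sequence $\xi_0,\xi_1,\dots$ with values in $\{\pm b_i:i\ge1\}$ that contains every finite word in these symbols as a block. Put $g_k=((k+1)!)^2$. For $S>0$, let $\kappa(S)$ be the largest $k\ge1$ such that
$$kg_kS\le\rho(S/k).\tag{6}$$
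Set $\kappa(S)=1$ if there is no such $k$ or if $S=0$. Thus $\kappa(S)$ is the number of feedbacks that the gain $\rho$ allows us to try at level $S$.

**Sweeps.** A sweep with parameters $(p,j)$, started at time $\sigma$ with $S=m_\sigma$, runs the trials $k=1,\dots,\bar k$ in order, where $\bar k=\min(\kappa(S),j)$. In trial $k$, started at time $\tau$, the first applicable rule below is used at each $t\ge\tau$.

- **(a)** If $t>\sigma$ and $m_t\le2^{-p}S$, the sweep stops (*deep stop*).
- **(b)** If $m_t>g_kS$, the trial ends (*overflow*).
- **(c)** If $t-\tau=p+p^2+k^2$, the trial ends (*time-out*). The sweep also stops if $m_t\le S/2$.
- **(d)** Otherwise, apply $a_t=F_k\chi_t+[t-\tau<p]\,S\xi_{t-\tau}$.

Each trial begins at the instant at which the preceding one ends. The sweep stops at the latest when trial $\bar k$ ends.

**Searches.** Let $2^{p_j-1}$ be the largest power of 2 dividing $j$. Round $j$ consists of $p_j$ consecutive sweeps with parameters $(p_j,j)$. A search runs the rounds $j=1,2,\dots$ in order.

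**Stages.** The controller runs the stages $n=1,2,\dots$. Stage $n$ starts at time $\tau_n$, where $\tau_1=0$, with level $S_n=m_{\tau_n}$. Let $q=q_n$ be the largest positive integer with $q^{2q^2+1}\le n$. Then $q_n\to\infty$ and $q_n^2=O(\log n)$.

The stage opens with a *race* among the pairs $(i,k)$, taken in the order $i=q,q-1,\dots,1$ and, for each $i$, $k=1,\dots,q$. An envelope $R$ is initialized at $S_n$ and is multiplied by $q^2$ whenever a pair is taken up. At each instant:

- If $m_t>R$, the current pair is *rejected* and the next one is taken up at once.
- Otherwise, if the pair has already been applied for $n$ steps, it *wins* and the stage ends.
- Otherwise, $a_t=F_k\chi_t$ is applied and $R$ is multiplied by $e^{-\mu i/q}$.

If all pairs are rejected, a new search is started. This search, and with it the stage, ends at the first instant at which $m_t$ is at most $(n+1)^{-2}$ times the largest level seen in that search.

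Every sweep and every race applies at least one input. Hence $a_t$ is determined after finitely many decisions, and for given disturbances the closed loop has a unique solution on $[0,\infty)$.

### B. Properties of the Adaptation Algorithm

In the next two results, proved in Appendix B, Assumptions 1–3 and (G) hold. The levels of a sweep include the level at its final instant.

**Theorem 3**. There are $k_*$, $K_1\ge2$ and $K_2\ge1$, independent of $(p,j)$, with the following properties. Let $\varepsilon$ be sufficiently small, and let a sweep start at a time $\sigma\ge t_0$ with level $S$.

**(i)** If $S\ge K_1d$, only trials $k\le k_*$ occur and all levels are at most $K_2S$. If also $\bar k\ge k_*$, the final level is at most $S/2$.

**(ii)** If $S<K_1d$, all levels are at most $K_2\rho(d)$.

**(iii)** For each sufficiently large $p$ there is $\delta_p>0$ such that, if $S>0$, $d\le\delta_pS$ and $\varepsilon\le\delta_p$, no trial times out. The sweep then has a deep stop or a final level greater than $4S$. □

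**Theorem 4**. There are $\lambda_0>0$ and an integer $T_0$ such that, for sufficiently small $\varepsilon$, a search started at time $\tau$ satisfies, while it runs,
$$m_t\le Ke^{-\lambda_0(t-\tau)}\bar m+K\rho(d),\tag{7}$$
where
$$\bar m:=\max_{\tau\le s\le\min(t,\tau+T_0)}m_s\le K\big(m_\tau+d+[\tau<t_0]X_0\big).\tag{8}$$
If the search never ends and Assumption 3 holds from some time on with $d'$ in place of $d$, then $\limsup m_t\le K\rho(d')$. □

### C. Main Robust Stability Result

The following two theorems are proved in Appendix C.

**Theorem 5**. Let $\rho$ satisfy (G), and use the controller of Section IV.A, which depends only on $\rho,\mu,n_u,n_y$. For every plant (1) satisfying Assumptions 1–2 and every $\lambda\in(0,\lambda^*)$, there are $K,\varepsilon_0>0$ such that every closed-loop solution satisfying Assumption 3 with $\varepsilon\le\varepsilon_0$ obeys
$$|x(t)|+|u(t)|\le Ke^{-\lambda t}X_0+K\rho(d),\qquad t\ge0.\tag{9}$$
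If Assumption 3 also holds from some time on with $d'$ in place of $d$, then
$$\limsup_{t\to\infty}\big(|x(t)|+|u(t)|\big)\le K\rho(d').\qquad\square\tag{10}$$

In the converse, a controller is any deterministic causal map from $y$ to $u$. It *attains* an estimate if closed-loop solutions exist on $[0,\infty)$ and all of them satisfy it.

**Theorem 6**.

**(i)** Suppose that one controller attains $\sup(|x|+|u|)\le K\rho(\sup w)$, for $X_0=0$ and all bounded disturbances, on every delay-free impulse-free plant of order at most two without fixed modes. The constant $K$ may depend on the plant. Then $\rho$ satisfies (G).

**(ii)** Suppose that a controller, possibly designed for the given solvable plant, attains (9) with some $\lambda>0$, for all initial data and all disturbances satisfying Assumption 3 with $d=0$ and a given $\varepsilon$. Then $\lambda\le-\operatorname{Re}s$ for every fixed mode $s$, so Assumption 2 holds. If $\varepsilon>0$ and $\gamma_1\ne0$, then also $\lambda\le\mu$. □

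Thus a gain that is attainable merely from zero initial data is also attainable together with linear dependence on the initial data and every rate below $\lambda^*$.

**Remark 2**. Condition (G) holds if $\rho(r)/r\to\infty$ both as $r\to0$ and as $r\to\infty$, and it fails for $\rho(r)=r$. Superlinearity is not necessary, however. Let
$$\rho(r)=\sup\{p_{|j|}2^j:\ j\in\mathbf Z\setminus\{0\},\ 2^j\le r\}.$$
This satisfies (G), because large values of $p_{|j|}$ recur with bounded gaps. Yet $\rho(2^j)=2^j$ for $j=\pm2^i-1$, $i\ge2$, since for those $j$ we have $p_{|j-l|}\le2^l$ for all $l\ge0$, $l\ne j$. □

**Remark 3**. The controller is not the one of [1], and it does not perform model matching. Its counters and memory depth are unbounded, and no attempt is made to optimize $K$ or $\varepsilon_0$. Estimate (9) is counted from the time at which the controller starts; we do not claim a convolution bound, uniform in the initial time, as in [9]. The endpoint $\lambda=\lambda^*$ is not decided. □

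## Appendix A. Proofs of Theorems 1 and 2

**Proof of Theorem 1**. **(i)** Let $z$ be the class of $z_1$ modulo the unobservable subspace of $(W,\gamma_1)$, and let $\bar W,\bar\alpha_j,\bar\gamma$ be the induced maps. Put $H=\lceil h\rceil$, $t_0=H+1$ and $w_t=\sup_{[t,t+1]}w$, with $w_{-1}=0$. Variation of constants in (2) gives
$$z(t+1)=e^{\bar W}z(t)+\sum_{i=0}^H\Gamma_ia_{t-i}+e_t',\qquad y_t=Oz(t)+\sum_{i=0}^H\Delta_ia_{t-i}+e_t'',\tag{A.1}$$
where $(Oz)(\sigma)=\bar\gamma e^{\bar W\sigma}z$ and $|e'_t|+\|e''_t\|\le K(w_t+[t<H]X_0)$. The operators $\Gamma_i$ have finite rank. The operators $\Delta_i$ are compact, because they factor through $\Phi:\mathcal U\to C^\ell[0,1]$.

By observability, $O$ has a bounded left inverse $O^+$. Define a bounded finite-rank operator $Z$ on histories by
$$Z\chi_t=e^{\bar W}O^+\Big(y_{t-1}-\sum_{i=0}^H\Delta_ia_{t-1-i}\Big)+\sum_{i=0}^H\Gamma_ia_{t-1-i}.$$
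By (A.1), and since $|z(0)|\le KX_0$,
$$|z(t)-Z\chi_t|\le K(w_{t-1}+[t<t_0]X_0).\tag{A.2}$$

Let $\mathcal A\chi_t+\mathcal Ba_t$ be the sequence with first entry $(OZ\chi_t+\sum_i\Delta_ia_{t-i},\,a_t)$, followed by the entries of $\theta\chi_t$. Then $\mathcal A$ is $\theta$ times the shift plus a compact operator, and
$$\|e_t\|\le K(w_{t-1}+w_t+[t<t_0]X_0).$$
On $[t-1,t+1]$ we have $M\le Km_{t+1}$, so $w_{t-1}+w_t\le2d+K\varepsilon m_{t+1}$. Insert $m_{t+1}\le K(m_t+\|a_t\|)+\|e_t\|$ and absorb the last term for small $\varepsilon$. This gives (4). The argument is local in time, so (4) holds for large $t$ with $d'$ in place of $d$ whenever Assumption 3 eventually does.

**(ii)** By (2) and (A.2), on $[t,t+1]$ the quantities $z$, $z_2$, $w$ and $u(\cdot-h_j)$ are bounded by $K(m_{t+1}+d+[t<t_0]X_0)$. The unobservable coordinates of $z_1$ satisfy a linear equation forced by these quantities. Its eigenvalues are fixed modes, so their real parts are at most $-\lambda^*$. Variation of constants gives (5). □

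**Proof of Theorem 2**. Take any trajectory of $\chi_{t+1}=\mathcal A\chi_t+\mathcal Ba_t$, with past inputs read from an arbitrary $\chi_0\in\mathcal X$. Since $O^+O=I$, the vectors $Z\chi_t$ satisfy (A.1) without errors. They are therefore the samples of a solution of $\dot z=\bar Wz+\sum_j\bar\alpha_ju(\cdot-h_j)$.

Following [18], put
$$\hat z(t)=z(t)+\sum_j\int_{t-h_j}^te^{\bar W(t-h_j-\tau)}\bar\alpha_ju(\tau)\,d\tau,\qquad\bar B=\sum_je^{-\bar Wh_j}\bar\alpha_j .$$
Then $\dot{\hat z}=\bar W\hat z+\bar Bu$. At integer times $\hat z(t)=\hat Z\chi_t$ for a bounded finite-rank operator $\hat Z$, and
$$\hat z(t+1)=e^{\bar W}\hat z(t)+\Gamma a_t,\qquad\Gamma a=\int_0^1e^{\bar W(1-\sigma)}\bar B(\Phi a)(\sigma)\,d\sigma .$$

The range of $\Phi$ is dense in $L^2$, so the range of $\Gamma$ is the controllable subspace of $(\bar W,\bar B)$. Let $\Pi$ be a projection onto it, and choose a linear map $D$ with $\Gamma D=-\Pi e^{\bar W}$. Then $e^{\bar W}+\Gamma D$ vanishes on that subspace and induces $e^{\bar W}$ on the quotient. Its nonzero eigenvalues are thus numbers $e^s$ such that $f\bar W=sf$ and $f\bar B=0$ for some row vector $f\ne0$. As $f\bar B=f\sum_j\bar\alpha_je^{-h_js}$, each such $s$ is a fixed mode.

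Let $\lambda<\lambda'<\lambda^*$ and $a_t=D\hat Z\chi_t$. Then $\hat z(t)$, $a_t$, $z(t)$ and $y_t$ are, successively, $O(e^{-\lambda't}\|\chi_0\|)$. So is $\chi_t$, because $\theta<e^{-\lambda'}$. Hence $\mathcal A+\mathcal BD\hat Z$ has spectral radius less than $e^{-\lambda}$. The spectral radius is upper semicontinuous in the operator norm, and the finite-rank operator $D\hat Z$ is a norm limit of operators from the list. □

## Appendix B. Proofs of Theorems 3 and 4

We take $\varepsilon\le1$ throughout. By (4),
$$m_{t+1}\le K\big(m_t+\|a_t\|+d+[t<t_0]X_0\big).\tag{B.1}$$

**Proof of Theorem 3**. When trial $k$ applies an input, $m_t\le g_kS$ and $\|a_t\|\le2kg_kS$. Hence
$$\|e_t\|\le K(d+\varepsilon kg_kS),\qquad m_{t+1}\le K(kg_kS+d).\tag{B.2}$$

**(i)** By Theorem 2, fix $F$ in the list and $c\in(0,1)$ with $\|(\mathcal A+\mathcal BF)^i\|\le Kc^i$. Let $k\ge2$ be any index with $F_k=F$, and let $d\le S$. If trial $k$ starts at time $\tau$, then (B.2) for the earlier trials gives
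$$m_\tau\le K(kg_{k-1}S+d)\le Kg_kS/k.$$
As long as $\|e_t\|\le\delta S$ in this trial, it follows that
$$m_{\tau+i}\le K'\big(c^ig_k/k+c^{\max(i-p,0)}+\delta\big)S,\tag{B.3}$$
where $K'\ge1$ is independent of $k$ and $p$.

The operator $F$ occurs infinitely often, and $\log g_k=O(k\log k)$. We can therefore choose $k_*$ with $F_{k_*}=F$ such that
$$K'(g_{k_*}/k_*+2)\le g_{k_*},\qquad K'c^{k_*^2}(g_{k_*}/k_*+1)\le1/4 .$$
Put $\delta=1/(4K')$. By (B.2), for $K_1$ large and $\varepsilon$ small, $S\ge K_1d$ implies $\|e_t\|\le\delta S$ at every input of trial $k_*$. By (B.3), this trial never overflows, and if it times out, the level is at most $S/2$.

So the sweep does not go beyond trial $k_*$, and (B.2) bounds its levels by $K_2S$. If $\bar k\ge k_*$, it stops by rule (a) or by the last clause of rule (c). In both cases the final level is at most $S/2$.

**(ii)** Let $k=\kappa(S)$. By (B.2), all levels are at most $K(kg_kS+d)$. If $k\ge K_1$, then (6) gives $kg_kS\le\rho(S/k)\le\rho(d)$. If $k<K_1$, then $kg_kS\le Kd$. The claim follows after enlarging $K_2$.

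**(iii)** We require $\delta_p\le1/K_1$, so only the finitely many trials $k\le k_*$ occur. For any $\delta>0$, (B.2) gives $\|e_t\|\le\delta S$ in all of them if $\delta_p$ is small enough. Suppose that trial $k$, started at $\tau$, times out. Then $m_t\le g_kS$ throughout the trial, and $m_t>2^{-p}S$ for $t>\tau$. There are two cases.

*Case 1: the spectrum of $\mathcal A_k$ contains a point $\zeta$ with $|\zeta|=1$.* The operator $\zeta-\mathcal A_k$ is a compact perturbation of an invertible one. By the Fredholm alternative, there is a functional $f$ of norm one with $f\mathcal A_k=\zeta f$. If $f\mathcal B=0$, then $f\mathcal A_{k_*}=f\mathcal A_k=\zeta f$, which contradicts the stability of $\mathcal A_{k_*}$. Hence $\omega:=f\mathcal Bb_i\ne0$ for some $i$.

Fix an integer $l>8g_k/|\omega|$. Choose signs $s_1,\dots,s_l$ with
$$\Big|\sum_{r=1}^ls_r\zeta^{-r}\omega\Big|\ge l|\omega|/2 .$$
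Either the signs of the real parts of $\zeta^{-r}\omega$ or those of the imaginary parts will do. For large $p$, the word $s_1b_i,\dots,s_lb_i$ occurs in $\xi_0,\dots,\xi_{p-1}$. Let it be applied from time $t$. Then
$$\zeta^{-l}f\chi_{t+l}-f\chi_t=\sum_{r=1}^l\zeta^{-r}\big(Ss_r\omega+fe_{t+r-1}\big).$$
The left side has modulus at most $2g_kS$. For $\delta\le|\omega|/4$, the right side has modulus at least $l|\omega|S/4>2g_kS$, a contradiction.

*Case 2: the spectrum of $\mathcal A_k$ misses the unit circle.* The Riesz projections split $\mathcal X$ into two invariant parts. The powers of $\mathcal A_k$ decay like $c^i$ on the first, and the powers of its inverse decay like $c^i$ on the second, for some $c<1$.

Put $r=\lfloor p^2/2\rfloor$ and $t=\tau+p+r$. No probing occurs on $[t-r,t+r]$. Solving (4) forward from $t-r$ on the first part, and backward from $t+r$ on the second, gives
$$m_t\le K(c^rg_k+\delta)S .$$
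For large $p$, and then small $\delta$, this is at most $2^{-p}S$, again a contradiction.

Without time-outs, the sweep has a deep stop or its last trial overflows. In the latter case the final level exceeds $g_1S=4S$. □

**Proof of Theorem 4**. Put $j_0=\max(k_*,t_0+1)$. Round $j_0$ starts at a time $\tau'\ge t_0$, and $\tau'-\tau$ is bounded by a constant $T_0$. At time $t$ the round index is at most $t-\tau+1$, so
$$\|a_t\|\le(t-\tau+2)\max_{\tau\le s\le t}m_s.$$
With (B.1), this proves (8). Estimate (7) is immediate for $t\le\tau'$. From now on we consider only rounds $j\ge j_0$.

*Step 1: a barrier.* We claim that there is $K_3\ge1$ such that, once a sweep starts at level $S$,
$$\text{all later levels of the search are at most }K_3\max(S,\rho(d)).\tag{B.4}$$
Let $r_0=\max(S,K_1d,K_2\rho(d))$. If $r_0=0$, all later levels vanish. Otherwise (G), with $G=k_*^2g_{k_*}K_2$, gives $r\in[r_0,Lr_0]$ with $\rho(r)\ge Gr$. For $S'\in[k_*r,k_*K_2r]$ we then have
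$$\rho(S'/k_*)\ge\rho(r)\ge k_*g_{k_*}S',$$
so $\kappa(S')\ge k_*$.

Consider a sweep starting at a level $S'\le k_*K_2r$. By Theorem 3, its final level is at most

- $K_2\rho(d)\le r$, if $S'<K_1d$;
- $k_*K_2r$, if $K_1d\le S'\le k_*r$;
- $S'/2$, if $S'>k_*r$.

By induction, every later sweep starts at a level at most $k_*K_2r$. Theorem 3 then bounds all levels by $k_*K_2^2Lr_0$, which proves (B.4).

*Step 2: decay in the round index.* Fix $p_*$ large enough for Theorem 3(iii), with $2^{p_*}\ge2K_3$, and let $\varepsilon\le\delta_{p_*}$. Choose $K_4\ge1$ such that $K_4\rho(d)\ge d/\delta_{p_*}$ for all $d$. Call a sweep *clean* if it starts at a level greater than $K_4\rho(d)$. By (B.4), from the start of a sweep that is not clean, all levels are at most $K_3K_4\rho(d)$.

Let $V_j$ be the supremum of the levels of the search from the start of round $j$ onward. It is finite by (B.4), and nonincreasing in $j$. Consider a completed round with $p_j=p_*$ in which all sweeps are clean. If none of them had a deep stop, the round would multiply the level by more than $4^{p_*}>K_3$, contrary to (B.4). So one of them ends at a level at most $2^{-p_*}V_j$. Applying (B.4) from there gives
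$$V_{j+1}\le\max\big(V_j/2,\ K_3K_4\rho(d)\big).$$
This inequality also holds if some sweep of the round is not clean. Since $p_j=p_*$ once in every $2^{p_*}$ rounds,
$$V_j\le\max\big(2^{-\lfloor(j-j_0)/2^{p_*}\rfloor}V_{j_0},\ K_3K_4\rho(d)\big).\tag{B.5}$$

*Step 3: decay in time.* Let $t$ lie in round $j$. If some sweep started in $[\tau',t]$ is not clean, (7) follows from Step 2. Otherwise each such sweep has at most $k_*$ trials, by Theorem 3(i). At most $j2^{1-p}$ of the indices $i\le j$ have $p_i=p$. Hence
$$t-\tau\le T_0+\sum_{i\le j}p_ik_*(p_i+p_i^2+k_*^2)\le Kj .$$
Combining this with (B.5) and $V_{j_0}\le K_3\max(m_{\tau'},\rho(d))$ gives (7).

For the last assertion, apply Steps 1–2 with $d'$, replacing $j_0$ by a sufficiently late round. The constants are unchanged. □

## Appendix C. Proofs of Theorems 5 and 6

**Proof of Theorem 5**.

*Step 1: a bound for any stage with $\tau_n\ge t_0$.* In the race, $R\le q^{2q^2}S_n\le nS_n/q$. Whenever an input is applied, $m_t\le R$ and $\|a_t\|\le qR$. By (B.1), all levels of the race are at most $K(nS_n+d)$. By Theorem 4, all levels of the stage are at most $K(nS_n+\rho(d))$.

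If a pair wins, then $S_{n+1}\le nS_ne^{-\mu n/q}$. If the stage ends in a search, the stopping rule applies. In either case,
$$(n+1)S_{n+1}\le\frac{K}{n+1}\big(nS_n+\rho(d)\big).$$
The factor $K/(n+1)$ tends to zero. Iteration shows that $nS_n\to0$ if there are infinitely many stages, and that
$$m_t\le K\big(nS_n+\rho(d)\big)\quad\text{for all }t\ge\tau_n.\tag{C.1}$$

*Step 2: the good pair.* Fix $\lambda<\lambda_1<\lambda_2<\lambda_3<\lambda^*$. By Theorem 2, fix $k$ and $c<1$ with $\|\mathcal A_k^l\|\le Kc^le^{-\lambda_3l}$ for all $l$. Take $n_0>t_0$ so large that, for $n\ge n_0$:

- $q_n\ge k$;
- $\mu i/q_n\in[\lambda_2,\lambda_3]$ for some $i$;
- $n\le e^{(\lambda_2-\lambda_1)n}$.

In each such stage choose one such $i$, and call $(i,k)$ the *good pair*.

Suppose that the good pair is taken up at time $\tau$, and let $R_t$ be the envelope while it is in use. The preceding input was applied with an envelope at most $R_\tau/(\theta q^2)$. Thus (B.1) gives $m_\tau\le K(R_\tau/q+d)$. While the pair is applied, $\|e_t\|\le K(d+\varepsilon R_t)$. The envelope decays at a rate at most $\lambda_3$, so variation of constants gives
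$$m_t\le K\big((1/q+\varepsilon)R_t+d\big).$$
Enlarge $n_0$ and reduce $\varepsilon_0$ so that $K(1/q+\varepsilon)\le1/2$. If the good pair is then rejected at a time $t_*$, its envelope $R_*$ at that time satisfies
$$R_*\le Kd.\tag{C.2}$$

*Step 3: before the first rejection.* Let $t_*\le\infty$ be the first time at which a good pair is rejected in a stage $n\ge n_0$. Between $\tau_{n_0}$ and $t_*$, every pair in use has rate at least $\lambda_2$, so
$$R\le nS_ne^{-\lambda_2(t-\tau_n)}.$$
Every stage completed in this period is won by some pair and lasts at least $n$ steps. It therefore satisfies $S_{n+1}\le S_ne^{-\lambda_1(\tau_{n+1}-\tau_n)}$. Consequently, up to time $t_*$,
$$R\le nS_{n_0}e^{-\lambda_1(t-\tau_{n_0})}.\tag{C.3}$$
Also $\tau_n-\tau_{n_0}\ge\sum_{l=n_0}^{n-1}l$ for the stages concerned. Since $q_n^2=O(\log n)$, this gives
$$n^2e^{\lambda(q_n^2+1)n}\le Ke^{(\lambda_1-\lambda)(\tau_n-\tau_{n_0})}.\tag{C.4}$$
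As $m_t\le R$ whenever an input is applied, we obtain, for $\tau_{n_0}\le t<t_*$,
$$m_t\le KS_{n_0}e^{-\lambda(t-\tau_{n_0})}+K\rho(d).\tag{C.5}$$

*Step 4: after the first rejection.* Let $t_*<\infty$ lie in stage $n$. The race ends by time $t_*+q^2n$. From $t_*$ on, its envelope is at most $nR_*/q$ and its levels are at most $K(nR_*+d)$. By Theorem 4, for the rest of the stage,
$$m_t\le KnR_*e^{-\lambda_0\max(t-t_*-q^2n,\,0)}+K\rho(d).\tag{C.6}$$
If $t\le t_*+(q^2+1)n$, then (C.3) and (C.4) give $nR_*\le KS_{n_0}e^{-\lambda(t-\tau_{n_0})}$. For larger $t$, (C.2) bounds the first term of (C.6) by $Kne^{-\lambda_0n}d\le Kd$. So (C.5) holds throughout this stage.

Suppose that the stage ends. If a pair wins, then $S_{n+1}\le nR_*e^{-\mu n/q}$. Otherwise the levels of the search are at most $Kn\rho(d)$, by (C.2) and (C.6), and the stopping rule divides this bound by $(n+1)^2$. In both cases $(n+1)S_{n+1}\le K\rho(d)$. By (C.1), all later levels are at most $K\rho(d)$. Hence (C.5) holds for all $t\ge\tau_{n_0}$.

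*Step 5: the stages $n<n_0$.* At time $t$ all counters are at most $t+1$. Thus (B.1) gives $m_t\le K_T(X_0+d)$ on every fixed interval $[0,T]$. Choose an integer $T_1\ge\max(T_0,t_0)$ such that the coefficient $Ke^{-\lambda_0T_1}$ in (7) is at most $1/(2n_0^2)$.

If all searches in the stages $n<n_0$ last at most $T_1$ steps, then $\tau_{n_0}$ is bounded by a constant. In that case (C.5) yields
$$m_t\le Ke^{-\lambda t}X_0+K\rho(d),\qquad t\ge0.\tag{C.7}$$

Otherwise, the first longer search starts at a time $\tau$ bounded by a constant. It has not stopped at $\tau+T_1$, so
$$\bar m/n_0^2\le m_{\tau+T_1}\le\bar m/(2n_0^2)+K\rho(d).$$
Hence $\bar m\le K\rho(d)$, and (7) bounds all levels of this search by $K\rho(d)$. If the search ends, (C.1) applied to the next stage does the same for all later levels. So (C.7) holds in this case too.

*Step 6: conclusion.* Inserting (C.7) into (5), used with the rate $\lambda_1$, proves (9).

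For (10), suppose first that there are infinitely many stages. Step 1, applied with $d'$ to the late stages, gives $\limsup m_t\le K\rho(d')$. Otherwise the last stage has a search that never ends, and Theorem 4 gives the same bound. The proof of (5), started at a late time, gives
$$\limsup(|x|+|u|)\le K(d'+\limsup m_t).$$
This proves (10). □

**Proof of Theorem 6**. **(i)** We use only the first input and the first output, and set the other outputs to zero. For $\delta>0$, consider the plants
$$\mathcal P_0:\quad 0=-x+u+v,\quad y=x;$$
$$\mathcal P_\delta:\quad\dot x_1=x_1+\delta u+v,\quad0=-x_2+u,\quad y=x_1+x_2 .$$
They are impulse-free and have no fixed modes. Let $K_0$ and $K_\delta$ be their constants.

Fix $r>0$, and run $\mathcal P_\delta$ with $x_1(0)=0$ and $v\equiv r$. Put
$$U=\sup|u|,\qquad r'=\max(r,\sup|x_1|)\le\max(r,K_\delta\rho(r)).$$
Since $x_1$ is bounded,
$$x_1(t)=-\int_t^\infty e^{t-s}(\delta u(s)+r)\,ds .$$
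Taking $t=0$ gives $r\le\delta U$, and then $r'\le2\delta U$.

Now $y=u+x_1$, so the same pair $(u,y)$ is a closed-loop solution for $\mathcal P_0$ with disturbance $v=x_1$. Hence $U\le K_0\rho(r')$, and
$$\rho(r')\ge r'/(2\delta K_0).$$

Given $G$, take $\delta=1/(2GK_0)$ and $L=\max(1,GK_\delta)$. If $\rho(r)\ge Gr$, the point $r$ itself serves in (G). Otherwise $r'\in[r,Lr]$ and $\rho(r')\ge Gr'$.

**(ii)** Take $\Psi=0$ and, at first, no disturbance. Suppose that $f\ne0$ satisfies $fW=sf$ and $f\sum_j\alpha_je^{-h_js}=0$. Then
$$\psi(t)=fz_1(t)+\sum_j\int_{t-h_j}^te^{s(t-h_j-\tau)}f\alpha_ju(\tau)\,d\tau$$
satisfies $\dot\psi=s\psi$. Choose $z_1(0)$ with $\psi(0)\ne0$. Since (9) gives $\psi=O(e^{-\lambda t})$, we get $\lambda\le-\operatorname{Re}s$.

If $s$ is an unobservable eigenvalue, a nonzero real mode associated with $s$ can be added to $z_1$ without changing $u$ or $y$. Both solutions satisfy (9), so again $\lambda\le-\operatorname{Re}s$.

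Finally, let $\varepsilon>0$, choose $z_1(0)$ with $\gamma_1z_1(0)\ne0$, and keep the disturbances at zero on $[0,1]$. Then $(u,y)$ does not vanish almost everywhere on $[0,1]$. Hence $M(t)\ge ce^{-\mu t}$ for $t\ge1$, with some $c>0$.

Assumption 3 with $d=0$ therefore admits a smooth $v_0$ that vanishes on $[0,1]$ and equals $e^{-\mu t}\bar v$ for $t\ge2$, where $\bar v\ne0$ is small. Integrating (1) over $[t,t+1]$ and using (9) gives $\int_t^{t+1}v_0=O(e^{-\lambda t})$. Thus $\lambda\le\mu$. □
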